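# The Target Dimension Needed for a Fixed Projection to Preserve Local Intrinsic Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Houle and Kawarabayashi bounded the local intrinsic dimensionality (LID) of a distance distribution after random projection, in a model that averages over the projection. We determine how far their guarantee extends when one map is applied to all of the data. Let $1\le d<t<m$ be integers, and consider distributions on $\mathbb R^m$ whose distance distributions approach a power law of exponent $d$, locally uniformly, with error $O(\ln^{-a}(1/r))$. If $a(t-d+1)\le2$, we construct such a distribution for which almost every projection to $t$ dimensions leaves the LID undefined at almost every point. No $C^2$ map of rank $t$ to $\mathbb R^t$ preserves its LID on a set of positive probability. If $a(t-d+1)>2$, almost every projection preserves the LID, understood as an index of regular variation, at almost every point of every such distribution.

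## 1 Introduction

Dimensional reduction is often justified by the observation that data in $\mathbb R^m$ may have a much smaller intrinsic dimensionality. The LID model [7] makes this notion local: the LID at a reference point is the exponent governing the lower tail of the distribution of distances from that point. Houle and Kawarabayashi [8] proved that, under smoothness assumptions, random projection to $t$ dimensions turns an LID of $d$ into one between $td/(t+d)$ and $d$. They concluded that the target dimension should be chosen well above the LID.

As they point out, their theorem concerns a data point and a projection that are drawn together. In that model, a classical argument of Breiman [2] sharpens the answer to $\min\{d,t\}$ (see Section 2.2). In practice, however, the projection is drawn once and then used for the whole data set.

For a fixed projection, much is known about the coarser *pointwise dimension* $\lim_{r\to0}\ln F(r)/\ln r$, where $F$ is the distribution function of the distance. Lipschitz maps cannot increase it (see [16]). Almost every projection preserves it almost everywhere, provided that it is less than $t$ [9]. The Assouad dimension, which is sensitive to individual scales, has no such projection theorem [6].

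For LID, the closest results assume fast convergence. David, Kenig and Toro [4] and Preiss, Tolsa and Toro [15] showed that if $F(\lambda r)/F(r)$ approaches $\lambda^d$ locally uniformly at a polynomial rate, then the support is a $C^{1,\beta}$ manifold outside a closed null set. Slower rates allow snowflake-like supports [4, 5], to which this description does not apply.

In this paper we show that no function of the LID alone gives a sufficient target dimension. What matters is the rate of convergence. For distributions whose ratios converge locally uniformly with error $O(\ln^{-a}(1/r))$, and for $d<t<m$, a fixed random projection is guaranteed to preserve the LID almost everywhere if and only if
$$t>d-1+\frac2a .$$
The lower bound holds for every $C^2$ map of rank $t$, even one chosen with full knowledge of the distribution. Taking $a=2/(m-d)$ gives a single distribution of LID $d$ that defeats every target dimension $d<t<m$.

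Section 2 reviews LID and tangent measures. Section 3 proves the lower bound and then the matching upper bound. Section 4 discusses the consequences.

## 2 Local Intrinsic Dimensionality

### 2.1 LID and Its Rate of Convergence

Let $\mu$ be a Borel probability measure on $\mathbb R^m$. For $x$ in its support, let $F_x(r)=\mu(B(x,r))$. We write $\psi\mu$ for the image of $\mu$ under a map $\psi$, and $\omega_d$ for the volume of the unit ball in $\mathbb R^d$.

**Definition 1.** *We write $\mathrm{ID}(\mu,x)=D\in[0,\infty)$ if $F_x(\lambda r)/F_x(r)\to\lambda^D$ as $r\to0$, for every $\lambda\in(0,1]$.*

This says that $F_x$ is regularly varying [1], and it implies $F_x(r)=r^{D+o(1)}$. In [8], the LID is the limit of $rF_x'(r)/F_x(r)$. If that limit exists, then Definition 1 holds with the same value [8, Theorem 3]. Nonexistence in our sense therefore implies nonexistence in theirs.

**Definition 2.** *The distribution $\mu$ has LID $d$ at rate $a>0$ if $\mu$-almost every point has a neighborhood $U$ and constants $C,r_0>0$ such that*
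$$\left|\frac{F_x(\lambda r)}{F_x(r)}-\lambda^d\right|\le\frac{C}{\ln^a(1/r)}\tag{1}$$
*for all $x\in U\cap\operatorname{supp}\mu$, $0<\lambda\le1$ and $0<r<r_0$.*

### 2.2 Two Known Properties

The first property concerns the averaged model. For a unit vector $u$ and a uniformly random orthogonal projection $\psi$ of rank $t<m$, the variable $|\psi u|^2$ has a beta distribution (compare [3]), and
$$\Pr[\,|\psi u|\le\varepsilon\,]\asymp\varepsilon^t\qquad(0<\varepsilon\le1).\tag{2}$$
The distribution function studied in [8] is $F_\perp(r)=\mathbf E\,F(r/|\psi u|)$. If $F$ has index $D<t$, Potter's bounds [1] and dominated convergence give $F_\perp(r)/F(r)\to\mathbf E|\psi u|^{-D}$, as in [2]. If $D\ge t$, then $cr^t\le F_\perp(r)\le C_pr^p$ for every $p<t$. So the index of $F_\perp$, when it exists, is $\min\{D,t\}$.

The second property is geometric. A *tangent measure* of $\nu$ at $y$ is a weak limit of the measures $\nu(y+r_j\,\cdot)/\nu(B(y,r_j))$ with $r_j\to0$. If $\mathrm{ID}(\nu,y)$ exists, every sequence $r_j\to0$ has a subsequence that yields one.

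**Theorem 1 ([14]).** *Let $\nu$ be a Borel probability measure on a Euclidean space. For $\nu$-almost every $y$ at which $D=\mathrm{ID}(\nu,y)$ exists, $D$ is an integer, and every tangent measure at $y$ is a multiple of Lebesgue measure on a $D$-dimensional subspace.*

This form of Preiss's theorem combines three standard facts. At almost every such point, the translation invariance of tangent measures [12, Theorem 14.16] makes them all $D$-uniform. Marstrand's argument then shows that one of them is flat (see [13, Proposition 4.2]). Finally, connectedness and Preiss's gap at infinity between flat and non-flat uniform measures [14] (see also [15, Theorem 4.1]) show that all of them are flat.

## 3 Intrinsic Dimensionality after a Fixed Projection

**Theorem 2.** *Let $1\le d<t<m$ be integers, and let $a>0$.*

*(i) Suppose that $a(t-d+1)\le2$. There is a compactly supported distribution $\mu$ on $\mathbb R^m$, depending only on $m$, $d$ and $a$, that has LID $d$ at rate $a$ and satisfies the following.*

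- *Let $\psi:\mathbb R^m\to\mathbb R^t$ be any $C^2$ map whose derivative has rank $t$ at $\mu$-almost every point. For $\mu$-almost every $x$, the value $\mathrm{ID}(\psi\mu,\psi(x))$ either does not exist or is at most $d-1$.*
- *For almost every orthogonal projection $\psi$ of rank $t$, it does not exist at $\mu$-almost every $x$.*

*(ii) Suppose that $a(t-d+1)>2$, and let $\mu$ be any distribution on $\mathbb R^m$ with LID $d$ at rate $a$. For almost every orthogonal projection $\psi$ of rank $t$, we have $\mathrm{ID}(\psi\mu,\psi(x))=d$ for $\mu$-almost every $x$.*

For $d\ge4$, the example in (i) also has LID $d$ almost everywhere in the differential sense of [8].

Throughout, let $k=t-d+1\ge2$. The threshold has a simple explanation. Wrinkles of slope $\theta$ change distances only by a factor $1+O(\theta^2)$, so rate $a$ permits slopes of about $j^{-a/2}$ at scale $2^{-j}$. A projection magnifies these wrinkles when the approximate tangent plane comes within angle $\theta$ of its kernel, which has probability about $\theta^k$. The series $\sum_j j^{-ak/2}$ diverges exactly when $ak\le2$.

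### 3.1 A Slowly Turning Curve

In Sections 3.1–3.3 we assume $ak\le2$. Put $n=m-d+1$, so that $2\le k\le n-1$. We build a curve in $\mathbb R^n$. Snowflakes with vanishing angles are classical [5], but ours must also turn almost isotropically at every step.

Fix a smooth function $\varphi:\mathbb R\to\mathbb R^{n-1}$, supported in $(0,1)$, with $\int\varphi'\varphi'^{\top}=\mathrm{Id}$. For $j\ge j_0$, let
$$\theta_j=(j\ln\ln j)^{-a/2},\qquad M_j=\lceil\ln^2j\rceil,\qquad p_{j_0}=1,\qquad p_{j+1}=p_j/M_j .$$
The starting index $j_0$ is large in terms of $\varphi$ and $a$. Generation $j$ is the partition of $[0,1]$ into intervals $I$ of length $p_j$, with left endpoints $s_I$.

Start with $\gamma_{j_0-1}(s)=se_1$. Given $\gamma_{j-1}$ and an interval $I$ of generation $j$, let $v_I$ be the mean of $\gamma_{j-1}'$ over $I$. Choose a linear isometry $N_I:\mathbb R^{n-1}\to v_I^\perp$. On $I$, set
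$$\gamma_j=\gamma_{j-1}+B_j,\qquad B_j(s)=\theta_jp_j|v_I|\,N_I\,\varphi\!\left(\frac{s-s_I}{p_j}\right).$$
Each $\gamma_j$ is smooth. Write $v_j(s)=v_I$ for $s\in I$. Since $B_j$ vanishes at the ends of $I$, the sequence $(v_j)$ is a martingale for Lebesgue measure on $[0,1]$.

**Lemma 1.** *On an interval $I$ of generation $j$, with $C$ independent of $j_0$,*
$$|\gamma_{j-1}''|\le\frac{C\theta_j|v_I|}{M_jp_j},\qquad|\gamma_j''|\le\frac{C\theta_j|v_I|}{p_j},\qquad|\langle\gamma_j'',\gamma_j'\rangle|\le\frac{C\theta_j^2|v_I|^2}{p_j}.\tag{3}$$

**Proof:** We prove the second bound by induction, with constant $C_1=\|\varphi''\|_\infty+1$. It implies $|\gamma_j'-v_I|\le C_1\theta_j|v_I|\le|v_I|/2$ on $I$. Hence $|v_J|/|v_I|\in[1/2,3/2]$ for each child $J$ of $I$. Since $p_j=M_jp_{j+1}$, the first bound follows at generation $j+1$, with constant $8C_1$. As $M_{j+1}\ge8C_1$, adding $B_{j+1}''$ gives the second bound at generation $j+1$.

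For the third bound, $B_j''\perp v_I$ gives
$$\langle\gamma_j'',\gamma_j'\rangle=\langle\gamma_{j-1}'',\gamma_{j-1}'\rangle+\langle\gamma_{j-1}'',B_j'\rangle+\langle B_j'',\gamma_j'-v_I\rangle .$$
The last two terms are $O(\theta_j^2|v_I|^2/p_j)$. By induction, the first is at most an $O(1/M_j)$ fraction of the desired bound. □

The lengths $p_j|v_j|$ decrease by a factor of at least 10 in each generation. So $\gamma_j$ converges uniformly to a curve $\gamma$. Let $\mu$ be the distribution of $(\gamma(s),z)\in\mathbb R^n\times\mathbb R^{d-1}$, where $(s,z)$ is uniform in $[0,1]^d$.

**Lemma 2.** *The distribution $\mu$ has LID $d$ at rate $a$.*

**Proof:** Let $V_j=|\gamma_j'|$. By (3), over a parameter distance of at most $p_j$, the speed $V_j$ changes by a factor $1+O(\theta_j^2)$, and the direction of $\gamma_j'$ changes by $O(\theta_j)$. Since $B_{j+1}'\perp v_{j+1}$, we also have $V_{j+1}=V_j(1+O(\theta_j^2))$.

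Suppose that $|s'-s|\le p_j$ and $i>j$. The vector $B_i(s')$ is perpendicular to $v_i(s')$, whose angle with $\gamma_j'(s)$ is $O((i-j)\theta_j)$. Summing over $i$ shows that $\gamma(s')-\gamma_j(s')$ has length $O(\theta_jp_{j+1}V_j(s))$. Its component along $\gamma_j'(s)$ is $O(\theta_j^2p_{j+1}V_j(s))$. Consequently
$$|\gamma(s')-\gamma(s)|=V_j(s)\,|s'-s|\,(1+O(\theta_j^2))\qquad\text{if }p_{j+1}\le|s'-s|\le p_j.\tag{4}$$
In particular, $\gamma$ is injective.

Let $s$ range over a compact subset of $(0,1)$. Put $\rho_j=p_jV_j(s)$, so that $\rho_{j+1}\le\rho_j/10$. Let $G(r)$ be the measure of $\{s':|\gamma(s')-\gamma(s)|\le r\}$, and take $r\in[\rho_{j+1},\rho_j]$ with $j$ large.

By (4), parameters with $|s'-s|>p_{j-1}$ lie outside this set, and those with $|s'-s|<p_{j+2}$ lie inside it. For the others, (4) holds with the same $V_j(s)$. Thus $G(r)=2r(1+O(\theta_j^2))/V_j(s)$.

If $\lambda r\in[\rho_{i+1},\rho_i]$ with $i\ge j$, it follows that
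$$G(\lambda r)/G(r)=\lambda\exp\big(O((i-j+1)\theta_j^2)\big),\qquad\lambda\le10^{\,j+1-i}.$$
So $G(\lambda r)/G(r)=\lambda+O(\theta_j^2)$ uniformly in $\lambda\in(0,1]$. Also $\ln(1/r)=O(j\ln\ln j)$, and therefore $\theta_j^2=O(\ln^{-a}(1/r))$.

This proves (1) for $d=1$. For $d>1$, at $x=(\gamma(s),z)$ with $z$ in the open cube and $r$ small, it follows from
$$F_x(r)=r^{d-1}\int_{|\zeta|\le1}G\big(r\sqrt{1-|\zeta|^2}\big)\,d\zeta.\qquad\square$$

For $d\ge4$, write $F_x(r)=\omega_{d-1}\int_0^r(r^2-\rho^2)^{(d-1)/2}\,dG(\rho)$. This function is continuously differentiable. With $G_r(\lambda)=G(\lambda r)/G(r)$,
$$\frac{rF_x'(r)}{F_x(r)}=(d-1)\frac{\int_0^1(1-\lambda^2)^{(d-3)/2}\,dG_r}{\int_0^1(1-\lambda^2)^{(d-1)/2}\,dG_r}=d+O(\ln^{-a}(1/r)),$$
because both integrands are bounded and monotone. This justifies the remark after Theorem 2.

### 3.2 Alignment with the Kernel

We next show that the curve comes within angle $O(\theta_j)$ of any prescribed kernel infinitely often. The proof uses a Lyapunov function, in the manner of Lamperti [10].

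**Lemma 3.** *Let $I_0$ be an interval of the construction. Let $\Pi$ be a Lipschitz map from $\gamma(I_0)$ to the orthogonal projections of rank $k$ on $\mathbb R^n$. For almost every $s\in I_0$,*
$$\liminf_{j\to\infty}\frac{|\Pi(\gamma(s))\,v_j(s)|}{\theta_j|v_j(s)|}<\infty .$$

**Proof:** Choose $s$ uniformly in $I_0$, and let $I$ be its interval of generation $j$. Put $\delta_j=|\Pi(\gamma(s_I))v_I|/|v_I|$. Since $\gamma(I)$ has diameter $O(2^{-j})$, it suffices to find a constant $A$ such that, almost surely, $\delta_j<A\theta_j$ infinitely often.

Write $u=v_I/|v_I|$ and $v_{j+1}=|v_I|(u+X)$. By (3), $X=\theta_j\big(N_I\varphi'((s-s_I)/p_j)+O(1/M_j)\big)$. Conditionally on $I$, therefore,
$$\mathbf EX=0,\qquad|X|=O(\theta_j),\qquad\mathbf E\,XX^\top=\theta_j^2\big(\mathrm{Id}-uu^\top+O(1/M_j)\big).\tag{5}$$

*The Lyapunov function.* For a fixed $\Pi$, regard $\delta=|\Pi u|$ as a function on the unit sphere. The spherical Laplacian and gradient satisfy $\Delta(\delta^2)=2k-2n\delta^2$ and $|\nabla(\delta^2)|^2=4\delta^2(1-\delta^2)$. For $\kappa\in[0,1]$, the function $\Phi_\kappa(\delta)=\int_\delta^1y^{1-k-\kappa}dy$ thus satisfies
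$$\Delta\Phi_\kappa=\delta^{-k-\kappa}\big(\kappa(1-\delta^2)+(n-k)\delta^2\big)\ge\delta^{-k-\kappa}\max\{\kappa,\delta^2\}.\tag{6}$$
Let $A\ge2$, and define
$$\varepsilon_j=1/\ln(1/\theta_j),\qquad c_j=\varepsilon_j\theta_j^{k-2},\qquad\Psi_j=\Phi_{\varepsilon_j}+A\theta_j\Phi_1 .$$
For $\delta\ge A\theta_j/2$, we have $\delta^{-\varepsilon_j}\le e$ and $A\theta_j/\delta\le2$. In that range $0\le c_j\Psi_j\le5$. Moreover, near the unit sphere, the derivatives of order $i=2,3$ of $v\mapsto\Psi_j(|\Pi v|/|v|)$ are $O(\delta^{2-k-i})$, with constants independent of $A$.

*One step.* Suppose that $\delta=\delta_j\ge A\theta_j$. If $A$ and $j$ are large, one step changes $\delta$ by at most $\delta/4$. First keep $\Pi$ and $\Psi_j$ fixed. By Taylor's formula, (5) and (6), the expected increase of $\Psi_j$ is at least
$$\theta_j^2\delta^{-k}\left(\frac{\varepsilon_j+\delta^2}4+\frac{A\theta_j}{2\delta}-\frac C{M_j}-\frac{C\theta_j}\delta\right).$$
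Fix $A\ge2C$. Since $1/M_j=o(\varepsilon_j)$, for large $j$ the expected increase of $c_j\Psi_j$ is at least
$$\tfrac18c_j\theta_j^2\delta^{-k}(\varepsilon_j+\delta^2).\tag{7}$$
The quantity (7) is at least $\varepsilon_j\theta_j^k/8$. It is also at least $c_j\theta_j^2\sqrt{\varepsilon_j}\,\delta^{1-k}/4$.

Updating $\Pi$ changes $c_j\Psi_j$ by $O(2^{-j}/\theta_j)$, which is negligible compared with (7).

Now update the index. The relative change in $\theta_j$ is $O(1/j)$. The relative changes in $\varepsilon_j$ and in $y^{-\varepsilon_j}$, for $y\ge\theta_j$, are $O(\varepsilon_j/j)$. So replacing $c_j\Psi_j$ by $c_{j+1}\Psi_{j+1}$ changes its value by at most
$$\frac{Cc_j}j\Big((k-2+\varepsilon_j)\,\delta^{2-k}\big(1+\ln(1/\delta)\big)+A\theta_j\delta^{1-k}\Big)=O\!\left(\frac{c_j(k-2+\varepsilon_j)}j\,\delta^{1-k}\right).$$
Since $ak\le2$, we have $1/j\le\theta_j^k\ln\ln j$. Since $\varepsilon_j\asymp1/\ln j$, it follows that $(k-2+\varepsilon_j)/j=o(\theta_j^2\sqrt{\varepsilon_j})$, both for $k=2$ and for $k\ge3$. This change is therefore negligible as well.

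*Conclusion.* Put $h_j=10-c_j\Psi_j(\delta_j)$. For large $j$, on the event $\delta_j\ge A\theta_j$, both $h_j$ and $h_{j+1}$ lie in $[5,10]$, and
$$\mathbf E[h_{j+1}\mid I]\le h_j-\varepsilon_j\theta_j^k/16\le(1-\varepsilon_j\theta_j^k/160)\,h_j .$$
For large $J$, the probability that $\delta_j\ge A\theta_j$ for all $j\ge J$ is thus at most $2\prod_{j\ge J}(1-\varepsilon_j\theta_j^k/160)$. This product is zero, because $\varepsilon_j\theta_j^k\ge c/(j\ln j\ln\ln j)$. □

### 3.3 Proof of Theorem 2(i)

Let $\nu=\psi\mu$ and $Z=\{0\}\times\mathbb R^{d-1}$. Since $\psi$ is locally Lipschitz, for $\mu$-almost every $x$ the value $\mathrm{ID}(\nu,\psi(x))$ is at most $d$ if it exists.

Suppose first that $x=(\gamma(s),z)$ has $(s,z)$ in the open cube, and that $D\psi(x)$ annihilates a unit vector $e\in Z$. Then $\psi$ maps the $r$-neighborhood of the segment $x+[-\sqrt r,\sqrt r]\,e$ into $B(\psi(x),Cr)$. This neighborhood has mass at least $r^{d-1/2+o(1)}$. So the LID at $\psi(x)$, if it exists, is at most $d-1/2$. By Theorem 1, it is at most $d-1$ for almost every such $x$.

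Let $O$ be the open set on which $D\psi$ has rank $t$ and is injective on $Z$. For almost every orthogonal projection, $O=\mathbb R^m$. It remains to show that $\mathrm{ID}(\nu,\psi(x))$ exists for almost no $x\in O$.

Suppose otherwise. By Theorem 1, there are $r_0>0$ and a Borel set $E\subset\mathbb R^t$ with $\mu(O\cap\psi^{-1}E)>0$ such that, at every $y\in E$:

- every tangent measure of $\nu$ is supported in a subspace of dimension at most $d$;
- $\nu(B(y,2r))\le2^{d+1}\nu(B(y,r))$ for all $r\le r_0$.

*Local coordinates.* Near a point of $O$, rotate the target so that $\psi=(\psi_1,\psi_2)\in\mathbb R^k\times\mathbb R^{d-1}$ with $D_z\psi_2$ invertible. In the $C^2$ coordinates $(v,\zeta)=(v,\psi_2(v,z))$, the map takes the form
$$(v,\zeta)\mapsto(\chi(v,\zeta),\zeta),$$
where $D_v\chi$ has rank $k$. We take the chart to be a small product of balls. For $d=1$, omit $\zeta$.

Countably many charts cover $O$. In one of them, the set
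$$\widetilde E=\{(s,\zeta):(\chi(\gamma(s),\zeta),\zeta)\in E\}$$
has positive Lebesgue measure. By Fubini's theorem, we can choose $(s,\zeta)\in\widetilde E$ such that $s$ and $\zeta$ are density points of the two slices of $\widetilde E$ through it. We can also require that the conclusion of Lemma 3 holds at $s$, with $\Pi(v)$ the projection onto the row space of $D_v\chi(v,\zeta)$.

Let $y=(\chi(\gamma(s),\zeta),\zeta)$ and $Q=D_v\chi(\gamma(s),\zeta)$. Let $I$ be the interval of generation $j$ containing $s$, and put $r_j=\theta_jp_j|v_I|$. Pass to a subsequence along which $Qv_I/(\theta_j|v_I|)$ is bounded and the rescalings of $\nu$ at $y$ by $r_j$ converge to a tangent measure $\nu_\infty$.

*The support of $\nu_\infty$.* If $y_j\in E$ and $(y_j-y)/r_j$ converges, then its limit belongs to $\operatorname{supp}\nu_\infty$. Indeed, for each $\eta>0$, the doubling bound at $y_j$ gives $\nu(B(y_j,\eta r_j))\ge c_\eta\,\nu(B(y,r_j))$.

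Apply this first to the slice with $s$ fixed. It shows that the support contains $(D_\zeta\chi\,e,e)$ for every $e\in\mathbb R^{d-1}$.

For the other slice, (3) gives, uniformly in $\xi\in[0,1]$,
$$\gamma(s_I+p_j\xi)=\gamma(s_I)+p_j\xi v_I+r_jN_I\varphi(\xi)+O(r_j/M_j).$$
The error made in linearizing $\chi$ on $\gamma(I)$ is $O(p_j^2|v_I|^2)=o(r_j)$. Along a further subsequence, we therefore have uniform convergence
$$\frac{\chi(\gamma(s_I+p_j\xi),\zeta)-\chi(\gamma(s),\zeta)}{r_j}\longrightarrow c(\xi)=c_0+\xi c_1+QN\varphi(\xi).$$
Here $N$ is an isometry onto $u^\perp$, where $u=\lim v_I/|v_I|$. Since $Qu=0$, the map $QN$ is onto $\mathbb R^k$. The functions $1,\xi,\varphi_1,\dots,\varphi_{n-1}$ are linearly independent, so the points $c(\xi)$ span $\mathbb R^k$.

Since $s$ is a density point of its slice, the support of $\nu_\infty$ contains every $(c(\xi),0)$. The support thus spans $\mathbb R^t$. As $t>d$, this contradicts the choice of $E$. □

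### 3.4 Flatness of the Support

Now suppose that $ak>2$, and let $\mu$ have LID $d$ at rate $a$. Fix $b$ with $1/k<b<a/2$. Take as origin a point of $S=\operatorname{supp}\mu$ at which Definition 2 and Theorem 1 both apply. Write
$$\ell=\ln(1/r),\qquad S_r=S/r,\qquad\mu_r=\omega_d\,\mu(r\,\cdot)/F_0(r).$$

We need to know that $S$ is flat to within $O(\ell^{-b})$. The estimates of [4, 15] do not give this exponent, so we include a proof. It follows the scheme of Pigati [13]: rescale the normal directions, and prove rigidity of the limit by means of the heat semigroup. Lemma 4 and the interpolation step below have counterparts there. The rigidity lemma of [13] concerns bounded functions, whereas ours must allow superlinear growth.

For each fixed $N$,
$$\mu_r(B(x,\rho))=\omega_d\rho^d\big(1+o(\ell^{-2b})\big)\qquad(x\in S_r,\ |x|\le\ell^N,\ \ell^{-N}\le\rho\le\ell^N).\tag{8}$$
To see this, apply (1) $O(\ln\ell)$ times, with $\lambda\in[1/2,1]$, to pass to the radius $\ell^{N+a}$. At that radius, moving the center to the origin costs a factor $1+O(\ell^{-a})$. Iterating (1) at the origin also gives $\mu_r(B(0,\rho))\le C\rho^{d+1}$ for all $\rho\ge1$.

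We will use a standard consequence of the differentiation theorem. If a nonzero measure on a $d$-plane gives mass $\omega_d\rho^d$ to every ball of radius $\rho$ centered in its support, then it is Lebesgue measure on the whole plane.

**Lemma 4.** *Let $r$ be small and $\ell^{-b}\le\varepsilon\le R\le\ell$. If $S_r\cap B(0,4R)$ lies within distance $\varepsilon$ of a $d$-dimensional subspace $L$, then every point of $L\cap B(0,R)$ lies within $C\varepsilon$ of $S_r$.*

**Proof:** Otherwise there is a sequence of examples with $r\to0$ and points $z\in L\cap B(0,R)$ for which $h=\operatorname{dist}(z,S_r)$ satisfies $h/\varepsilon\to\infty$. Note that $h\le R$. Let $y\in S_r$ be nearest to $z$, and rescale about $y$ by $\sqrt{h\varepsilon}$.

By (8) and the preceding remark, a subsequence of the normalized measures converges to Lebesgue measure on a $d$-plane. But the open ball of radius $h$ about $z$ carries no mass, and $z-y$ is asymptotically parallel to $L$. So the limit is supported in a half-plane, a contradiction. □

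**Lemma 5.** *Let $f:\mathbb R^d\to\mathbb R^{m-d}$ be measurable, with $|f(y)|\le C(1+|y|)^{5/4}$. Let $W$ be standard Brownian motion, and put $H(s)=\mathbf E|f(W_s)|^2$. If*
$$2\,\mathbf E\langle f(W_s),f(W_T)\rangle=H(s)+\frac sTH(T)\qquad(0<s<T),\tag{9}$$
*then $f$ agrees almost everywhere with a linear map.*

**Proof:** Let $f_i(s)$ be the component of Hermite degree $i$ of the function $f(\sqrt s\,\cdot)$, in the $L^2$ space of the standard Gaussian measure. With $q=s/T$, Mehler's formula turns (9) into
$$2\sum_{i\ge0}q^{i/2}\langle f_i(s),f_i(T)\rangle=H(s)+qH(T).\tag{10}$$
Put $K(s)^2=\sum_{i\ne1}|f_i(s)|^2$. For $q\le1/4$, complete the square in degree 1 and apply Cauchy–Schwarz in degrees $i\ge2$. This gives
$$\langle f_0(s),f_0(T)\rangle\asymp K(s)^2+qK(T)^2+|f_1(s)-\sqrt q\,f_1(T)|^2.\tag{11}$$
Once the square is completed, degree 1 enters (10) only through $f_1(s)-\sqrt q f_1(T)$. So subtracting a linear map from $f$ preserves (10).

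We use the following observation twice. Suppose that the vectors $\Phi(s)$ lie in a finite-dimensional space, and that $\langle\Phi(s),\Psi(T)\rangle=O(h(T))$ for each fixed $s$. Then the projection of $\Psi(T)$ onto their span is $O(h(T))$.

*Step 1: $H$ is bounded.* Suppose that $H(T)=O(T^{1+\kappa})$ as $T\to\infty$, where $0\le\kappa\le1/4$. By (11) and the observation, $|f_0(T)|=O(T^\kappa)$. Applying (11) with $4s\le T\le16s$ gives
$$K(s)+|f_1(s)-\sqrt q\,f_1(T)|=O(s^\kappa).$$
Hence $f_1(s)/\sqrt s$ converges to a linear map, with error $O(s^{\kappa-1/2})$. After subtracting that map from $f$, we have $H(s)=O(s^{2\kappa})$. Use this first with $\kappa=1/4$ and then with $\kappa=0$. We may thus assume that $H$ is bounded on $[1,\infty)$.

*Step 2: $H$ vanishes.* Letting $T\to\infty$ in (10) gives $2\langle f_0(s),f_0(T)\rangle\to H(s)$ for each $s$. Since $f_0(T)$ lies in the span of the vectors $f_0(s)$, it converges to some vector $c$. Thus $H(s)=2\langle f_0(s),c\rangle$, and $H(T)\to2|c|^2$.

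For $1\le s<T$, equation (10) now reads
$$\langle\Phi(s),\Psi(T)\rangle=q\Big(\tfrac12H(T)-\langle f_2(s),f_2(T)\rangle+O(\sqrt q)\Big),$$
where $\Phi(s)=(f_0(s),\sqrt s f_1(s))$ and $\Psi(T)=(f_0(T)-c,\ f_1(T)/\sqrt T)$.

The right side is $O(1/T)$ for each fixed $s$. By the observation, the left side is then $O(|\Phi(s)|/T)=O(\sqrt s/T)$, uniformly in $s$. Dividing by $q$ gives
$$\langle f_2(s),f_2(T)\rangle=\tfrac12H(T)+O(s^{-1/2})+O(\sqrt q).$$
So any two limit points $\alpha,\alpha'$ of $f_2(s)$ as $s\to\infty$, equal or not, satisfy $\langle\alpha,\alpha'\rangle=|c|^2$. It follows that $f_2(s)$ converges to some $\alpha$ with $|\alpha|=|c|$.

Since $H(s)\to|c|^2+|\alpha|^2$, the functions $f(\sqrt s\,\cdot)$ converge in $L^2$ to the polynomial $c+\alpha$. Such a limit is invariant under dilations, and hence constant. Therefore $\alpha=0$, $c=0$, and $H\equiv0$. □

Define the flatness of $S$ at scale $r$ by
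$$\beta(r)=\min_L\ \sup_{Y\in S_r}\frac{\operatorname{dist}(Y,L)}{(1+|Y|)^{5/4}},$$
where $L$ ranges over the $d$-dimensional subspaces.

**Lemma 6.** *As $j\to\infty$, we have $\beta(2^{-j})=O(j^{-b})$.*

**Proof:** Theorem 1 and (8) show that $\beta(r)\to0$. Points with $|Y|\ge K$ cause no difficulty here, since they contribute at most $K^{-1/4}$. Also $\beta(r/2)\le2\beta(r)$. It therefore suffices to show that, for small $r$,
$$\beta(r)\ge\ell^{-b}\quad\Longrightarrow\quad\beta(r/2)\le0.9\,\beta(r).\tag{12}$$

Suppose that (12) fails along a sequence $r_i\to0$. Put $\varepsilon=\beta(r_i)$ and $R=\ln(1/\varepsilon)$, and rotate so that the optimal subspace is $\mathbb R^d\times\{0\}$. Restrict $\mu_{r_i}$ and $S_{r_i}$ to $B(0,R^2)$. Let $\sigma_i$ and $\Sigma_i$ be their images under $(y,y')\mapsto(y,y'/\varepsilon)$. For large $i$, the points $(y,w)\in\Sigma_i$ satisfy $|w|\le(2+|y|)^{5/4}$.

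By (8), the first marginal of $\sigma_i$ has uniformly bounded mass on unit balls, and it converges to Lebesgue measure. Pass to a subsequence along which $\sigma_i\to\sigma$. Let $\Sigma$ be the set of subsequential limits of points of $\Sigma_i$. It contains the origin and $\operatorname{supp}\sigma$, and the latter projects onto $\mathbb R^d$.

*The limiting equation.* Let $g_\tau(x)=(2\pi\tau)^{-d/2}e^{-|x|^2/2\tau}$, and set
$$\Gamma_i(x,\tau)=\varepsilon^{-2}\left(\int g_\tau(x-y)\,d\sigma_i(y,w)-1\right).$$
Fix $\tau>0$ and $(x,v)\in\Sigma_i$ with $|x|\le2R$. Integrate (8) over radii against a Gaussian weight, taking $N$ large. The omitted radii and the restriction to $B(0,R^2)$ contribute $o(\varepsilon^2)$. We obtain
$$\int g_\tau(x-y)\,e^{-\varepsilon^2|w-v|^2/2\tau}\,d\sigma_i=1+o(\varepsilon^2).$$
Hence
$$\Gamma_i(x,\tau)=\int g_\tau(x-y)\,\frac{1-e^{-\varepsilon^2|w-v|^2/2\tau}}{\varepsilon^2}\,d\sigma_i+o(1),\tag{13}$$
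and this is $O((1+|x|)^3)$.

By Lemma 4, the points $x$ to which (13) applies are $\eta$-dense in $B(0,R)$, where $\eta=C\varepsilon R^2$. The function $\Gamma_i(\cdot,\tau)$ and its third derivatives are $O(\varepsilon^{-2})$ everywhere. On a ball of radius $C'\eta$, it therefore differs from a quadratic polynomial by $O(\eta^3/\varepsilon^2)=o(1)$.

For a large constant $C'$, a quadratic polynomial is bounded on such a ball by twice its supremum on an $\eta$-dense subset. So $\Gamma_i(x,\tau)=O((1+|x|)^3)$ for all $|x|\le R/2$. For $|x|>R/2$ we have $\varepsilon^{-2}\le e^{4|x|}$. Altogether,
$$|\Gamma_i(x,\tau)|\le C_\tau e^{4|x|}\qquad(x\in\mathbb R^d).$$

Since $\Gamma_i(\cdot,s+\tau)=g_s*\Gamma_i(\cdot,\tau)$, these functions are locally equicontinuous in $x$. We may now pass to the limit in (13), first at points of $\operatorname{supp}\sigma$ and then at all points of $\Sigma$. The functions $\Gamma_i$ converge to a function $\Gamma$ that satisfies the same convolution identity, and
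$$2\tau\,\Gamma(x,\tau)=\int g_\tau(x-y)\,|w-v|^2\,d\sigma(y,w)\qquad\text{for all }(x,v)\in\Sigma.\tag{14}$$

*The limit is a plane.* Let $f(y)$ be the conditional mean of $w$ given $y$ under $\sigma$, and let $H(s)=\int g_s(y)|w|^2d\sigma$. At the origin, (14) gives $H(\tau)=2\tau\Gamma(0,\tau)$. Integrate (14) against $g_s(x)\,d\sigma(x,v)$, and put $T=s+\tau$. The result is
$$\frac\tau TH(T)=H(s)+H(T)-2\,\mathbf E\langle f(W_s),f(W_T)\rangle .$$
Letting $T\downarrow s$ shows that $H(s)=\mathbf E|f(W_s)|^2$. So $w=f(y)$ holds $\sigma$-almost everywhere, and (9) is satisfied. By Lemma 5, $f$ is a linear map $\Lambda$.

For $(x,v)\in\Sigma$, equation (14) becomes $2\tau\Gamma(x,\tau)=|v-\Lambda x|^2+\tau\operatorname{tr}(\Lambda^\top\Lambda)$. The same equation holds at $(x,\Lambda x)\in\operatorname{supp}\sigma$. Hence $v=\Lambda x$.

*Improvement of flatness.* Let $L'$ be the graph of $\varepsilon\Lambda$. For each fixed $K$, all points $Y\in S_{r_i}\cap B(0,K)$ have $\operatorname{dist}(Y,L')=o(\varepsilon)$, uniformly. All other points of $S_{r_i}$ satisfy $\operatorname{dist}(Y,L')\le\varepsilon(1+|Y|)^{5/4}+\varepsilon\|\Lambda\||Y|$. Since $2^{-1/4}<0.85$, taking $K$ large gives, for large $i$,
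$$\beta(r_i/2)\le\sup_{Y\in S_{r_i}}\frac{2\operatorname{dist}(Y,L')}{(1+2|Y|)^{5/4}}<0.9\,\varepsilon .$$
This contradiction proves (12). □

### 3.5 Proof of Theorem 2(ii)

By Fubini's theorem, it suffices to prove that $\mathrm{ID}(\psi\mu,0)=d$ for almost every $\psi$, with the origin chosen as in Section 3.4. Choose $1/k<b_1<b_2<b$, and let $L_j$ be an optimal subspace for $\beta(2^{-j})$.

The unit sphere of $L_j$ has an $\varepsilon$-net with $O(\varepsilon^{1-d})$ points. By (2), the probability that $|\psi u|\le\varepsilon$ for some unit vector $u\in L_j$ is $O(\varepsilon^k)$. By the Borel–Cantelli lemma, almost surely, for all large $j$,
$$|\psi Y|\ge j^{-b_1}|Y|\qquad(Y\in L_j).\tag{15}$$

Lemma 6 and (15) give $|\psi X|\ge j^{-b_1}|X|/2$ whenever $X\in S$, $2^{-j-1}<|X|\le2^{-j}$, and $j$ is large. Hence there is a dyadic radius $r_*>0$ such that, for small $\rho$,
$$X\in S,\quad|X|\le r_*,\quad|\psi X|\le\rho\quad\Longrightarrow\quad|X|=O\big(\rho\ln^{b_1}(1/\rho)\big).\tag{16}$$

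The points beyond $r_*$ are negligible. Since $d+1/2<t$, estimate (2) shows that $\int_{|X|>r_*}|\psi X|^{-d-1/2}d\mu$ is almost surely finite, simultaneously for all dyadic $r_*$. These points thus contribute $O(\rho^{d+1/2})$ to $\psi\mu(B(0,\rho))$. The total mass of that ball is at least $F_0(\rho)=\rho^{d+o(1)}$.

Given a small $\rho$, choose $r=2^{-j}\asymp\rho\ln^{b_2}(1/\rho)$, so that $\rho/r\asymp j^{-b_2}$. Let $\mu'$ be the orthogonal projection onto $L_j$ of the restriction of $\mu_r$ to $B(0,1)$. Put $h=j^{-(b+b_2)/2}$.

By Lemma 6, the set $S_r\cap B(0,4)$ lies within $O(j^{-b})=o(h)$ of $L_j$. Lemma 4 and (8) then give
$$\mu'(B(z,h))=(1+o(1))\,\omega_dh^d\qquad\text{uniformly for }z\in L_j\cap B(0,1/2).\tag{17}$$

Consider the ellipsoid $\mathcal E=\{Y\in L_j:|\psi Y|\le\rho/r\}$. It contains the ball in $L_j$ of radius $\rho/r$, and $h=o(\rho/r)$. By (15), its diameter tends to zero. Fix $\lambda\in(0,1]$. Integrating (17) over $z\in(\lambda\pm hr/\rho)\mathcal E$ gives
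$$\mu'(\lambda\mathcal E)=(1+o(1))\,\lambda^d\operatorname{vol}(\mathcal E).$$

Projection onto $L_j$ moves the points of $S_r\cap B(0,1)$ by $o(\rho/r)$. By (16), these points account for all of the non-negligible mass. Therefore
$$\psi\mu(B(0,\lambda\rho))=(1+o(1))\,\lambda^d\operatorname{vol}(\mathcal E)\,F_0(r)/\omega_d .$$
Dividing by the same expression for $\lambda=1$ gives $\mathrm{ID}(\psi\mu,0)=d$. □

## 4 Conclusion

Theorem 2 locates the limit of the stability result of [8]. When the projection is averaged over, every target dimension $t>d$ preserves the LID exactly. When one projection is used for all of the data, the guarantee for $d<t<m$ requires the additional condition $t>d-1+2/a$. Below that threshold, replacing random projection by PCA, or by any learned $C^2$ map of full rank, does not help in the worst case.

The failure is visible to estimators. By Mason's theorem [11], the Hill estimator is consistent for every sequence of neighborhood sizes that tends to infinity and is sublinear in the sample size only if the tail is regularly varying. For our example, after almost every projection and at almost every query, there is therefore such a sequence along which the estimate does not converge in probability to $d$. This happens even though the pointwise dimension is preserved [9].

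These results are asymptotic, and they do not say at what sample size the effect appears. They also leave open the case $t\le d$, and the question of which hypotheses would give part (ii) in the differential form used in [8].
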